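\documentclass[10pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{run}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\begin{document}

\begin{frontmatter}

\title{The Minimal Stabilizing Horizon of POD based Model Predictive Control for a Semilinear Parabolic PDE with Small Control Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear model predictive control (NMPC) without terminal conditions for a one-dimensional reaction-advection-diffusion equation with cubic nonlinearity and distributed control. The predictions come from a Galerkin model obtained by proper orthogonal decomposition (POD), and the control is applied to the full equation. For a small control weight, sufficiently wide control bounds and a sufficiently accurate POD space we characterize all stabilizing horizons: the closed loop is globally asymptotically stable if and only if its linearization has spectral radius at most one. The critical horizon is identified to leading order. We also prove a stability and performance estimate for arbitrary weights and long horizons, and a fully explicit criterion for short horizons. In a test problem of Alla and Volkwein the horizon drops from ten steps to two, which is minimal, provided the POD space resolves the first sine mode to one percent.
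\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{Section1}

Model predictive control builds a feedback law from a sequence of finite horizon optimal control problems. For partial differential equations these problems are expensive, so one wants both a short horizon and a small prediction model. Either simplification can destroy stability, and the question is how far one may go.

Without terminal conditions, stability is usually derived from a relaxed dynamic programming principle (DPP); see \cite{GP17,GPSW10}, and \cite{RA12,WRGA14} for continuous time. Applications to semilinear parabolic equations can be found in \cite{AGW10,AR26}. The resulting conditions on the horizon are sufficient, but for a given equation they need not be necessary. No general test can be expected, since global stability is undecidable already for constrained linear MPC \cite{Lof26}.

Alla and Volkwein \cite{AV15} combined the relaxed DPP with proper orthogonal decomposition (POD) for the equation $y_t-\theta y_{xx}+y_x+\rho(y^3-y)=u$. Their main result \cite[Section~4.3]{AV15} is a formula for the relaxation parameter which contains the relative POD error along a comparison trajectory. This error depends on the initial state, and for a fixed basis it cannot be small for all initial states. Certified reduced-order schemes have since been developed for linear parabolic equations \cite{AKV26,DG21}. For finite-dimensional nonlinear systems, stability under a small proportional model error is proved for sufficiently long horizons in \cite{SWSBM25}, and uniformly in the horizon in \cite{MWPNG26}. Constraint satisfaction with nonlinear reduced models is treated in \cite{PKKP26}. For the semilinear framework of \cite{AR26}, the use of reduced models is named as future work. We are not aware of a necessary and sufficient condition for global stability of such a scheme for a nonlinear parabolic equation.

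Our main result, Theorem~\ref{Th:Main}, gives such a condition for the POD-NMPC algorithm of \cite{AV15} acting on the full equation. We assume that the control weight $\lambda$ is small, the control bounds exceed an explicit constant and the POD space is accurate enough in an a-priori sense. Then, for every horizon $N\Delta t$, the closed loop is globally asymptotically stable if and only if its linearization has spectral radius at most one. If the uncontrolled equation is linearly unstable, the transition takes place at
\[
\Big(N-\frac12\Big)\Delta t=\lambda\Big(\rho-\theta\pi^2-\frac1{4\theta}+o(1)\Big)\quad\text{as }\lambda\to0.
\]
Near this threshold we do not use the value function. We work with the optimality system, rescale a trajectory which fails to decay, and obtain a contradiction from the sign of the cubic term.

Two further results complement this theorem. Theorem~\ref{Th:Long} holds for every $\lambda>0$, again for wide enough bounds and accurate POD spaces. It gives global stability and a performance bound for all horizons satisfying a scalar inequality, and its proof adapts ideas from \cite{MWPNG26,RA12}. Theorem~\ref{Th:Short} gives an explicit decay rate for short horizons and requires accuracy on a few modes only. It reduces the horizons $N=10$ and $N=43$ of two tests in \cite{AV15} to the minimal values $N=2$ and $N=1$.

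Section~\ref{Section2} introduces the control system. Section~\ref{Section3} describes the algorithm, its linearization and the relaxed DPP. The stability theorems are proved in Section~\ref{Section4} and applied in Section~\ref{Section5}. Two a-priori estimates are proved in the appendix.

\section{Formulation of the control system}
\label{Section2}

Let $\Omega=(0,1)$, $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. We write $\langle\cdot\,,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $H$, and $\|\varphi\|_V=\|\varphi_x\|$. For $\varphi\in V$ we have
\begin{equation}
\label{Embed}
\pi\|\varphi\|\le\|\varphi\|_V,\qquad\|\varphi\|_\infty^2\le\|\varphi\|\,\|\varphi\|_V,\qquad\|\varphi\|\le\|\varphi\|_{L^4}.
\end{equation}
For fixed $\theta,\rho>0$ let $A\varphi=\theta\varphi_{xx}-\varphi_x+\rho\varphi$ with homogeneous Dirichlet conditions. The control system is
\begin{equation}
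\label{Plant}
y'=Ay-\rho y^3+u,\qquad y(0)=y_\circ\in H.
\end{equation}
A control $u\in L^2_{loc}([0,\infty);H)$ is {\em admissible} if $u_a\le u\le u_b$ almost everywhere, where $-\infty\le u_a<0<u_b\le\infty$. For each such control \eqref{Plant} has a unique weak solution; see \cite[Section~2]{AV15}. For a weight $\lambda>0$ we set
\[
\ell(y,u)=\frac12\big(\|y\|^2+\lambda\|u\|^2\big),\qquad J(u;y_\circ)=\int_0^\infty\ell(y,u)\dd t,
\]
and denote by $v(y_\circ)$ the infimum of $J(\cdot\,;y_\circ)$ over the admissible controls.

The operator $A$ is self-adjoint for the equivalent norm $\|\varphi\|_\omega^2=\int_\Omega\omega\varphi^2\dd x$, where $\omega(x)=e^{-x/\theta}$. Its eigenvalues are simple and given by
\[
a_i=\rho-\theta\pi^2i^2-\frac1{4\theta},\qquad i\ge1.
\]
Let $e_1$ be the first eigenfunction $e^{x/(2\theta)}\sin\pi x$, normalized in $H$. Then $\omega e_1$ is the corresponding eigenfunction of the $H$-adjoint $A^*$. We also use the constants
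\[
a=\max\{\rho-\theta\pi^2,0\},\qquad\bar u=\min\{-u_a,u_b\},\qquad K=3\big(\rho\bar u^2/4\big)^{1/3}\in(0,\infty].
\]
Let $\sat$ be the pointwise projection onto $[u_a,u_b]$. The cubic term can compensate for saturation, an idea also used in \cite{AKR21}. We need it in a pointwise form, which carries over to every Galerkin space.

\begin{lemma}
\label{Le:Sat}
For $s\in\mathbb R$, $k\ge0$ and $\vartheta\in(0,1]$ we have
\[
s\,\sat(-ks)\le\vartheta\rho s^4-\min\{k,\vartheta^{1/3}K\}\,s^2.
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $-\min\{ks^2,\bar u|s|\}$. The inequality of arithmetic and geometric means gives $\vartheta\rho s^4+\bar u|s|\ge\vartheta^{1/3}Ks^2$.
\end{proof}

\section{Nonlinear model predictive control}
\label{Section3}

\subsection{The POD-NMPC method}

Let $X\subset V$ be the span of a POD basis \cite{KV01}. All results below hold for arbitrary finite-dimensional subspaces of $V$. Let $P_H$ and $P_V$ be the orthogonal projections onto $X$ in $H$ and in $V$. Let $\Pi_m$ be the orthogonal projection in $H$ onto the span of $\varphi_i=\sqrt2\sin i\pi x$, $1\le i\le m$. We measure the quality of $X$ by
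\[
\eta=\sup_{\|\varphi\|_V=1}\|\varphi-P_V\varphi\|,\qquad\eta_m=\|(I-P_V)\Pi_m\|_{H\to H}\le m\pi\eta.
\]
These numbers do not depend on any trajectory.

\begin{remark}
Let $\mathcal L=-\partial_{xx}$ with Dirichlet conditions and $G=\mathcal L^{-1}$. Since $G:H\to V$ is the adjoint of the embedding of $V$ into $H$,
\begin{equation}
\label{Eta}
\|(I-P_V)G\|_{H\to V}=\eta,\qquad\|(I-P_V)G\|_{H\to H}=\eta^2.
\end{equation}
By compactness of $G$, $\eta$ tends to zero along any increasing sequence of spaces whose union is dense in $V$. Suppose that the POD is computed in $V$ and that $\varphi_1,\dots,\varphi_m$ are among the snapshots, with unit weights. If $\mathcal E$ is the sum of the neglected eigenvalues, then $\sum_{i\le m}\|\varphi_i-P_V\varphi_i\|_V^2\le\mathcal E$. Hence $\eta_m\le\sqrt{\mathcal E}/\pi$ and $\eta\le\sqrt{\mathcal E}/\pi^2+1/((m+1)\pi)$.\hfill$\Diamond$
\end{remark}

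With the Galerkin restriction $A_X$ of $A$, the reduced model reads
\begin{equation}
\label{ROM}
z'=A_Xz-\rho P_H(z^3)+P_Hu,\qquad z(0)=P_Hy_\circ.
\end{equation}
Put $b(w)=\theta(\|w\|_V^2-\pi^2\|w\|^2)\ge0$. Let $w,\tilde w$ both solve \eqref{Plant}, or both solve \eqref{ROM}, with controls $u,\tilde u$ and any initial values. The advection term is skew-symmetric and the cubic term is monotone, so that
\begin{align}
\label{Energy}
\frac12\ddt\|w\|^2+b(w)+\rho\|w\|_{L^4}^4&\le a\|w\|^2+\langle u,w\rangle,\\
\label{Diff}
\ddt\|w-\tilde w\|&\le a\|w-\tilde w\|+\|u-\tilde u\|.
\end{align}
We abbreviate the sampling time by $\delta=\Delta t$ and the horizon by $T=N\delta$. The open loop problem is
\begin{equation}
\label{OCP}
v_T(P_Hy_\circ)=\min\Big\{\int_0^T\ell(z,u)\dd t\ \Big|\ u\text{ admissible, }z\text{ solves \eqref{ROM}}\Big\}.
\end{equation}
By standard arguments \cite[Chapter~5]{Tro10} a minimizer exists, and every minimizer satisfies, with an $X$-valued adjoint state $p$,
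\begin{equation}
\label{Adj}
-p'=A_X^*p-3\rho P_H(z^2p)+z,\qquad p(T)=0,\qquad u=\sat(-p/\lambda).
\end{equation}

\begin{algorithm}
\caption{(POD-NMPC algorithm of \cite{AV15})}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE $\delta>0$, $N\ge1$, $\lambda>0$, POD space $X$.
\FOR{$n=0,1,2,\ldots$}
\STATE Set $t_n=n\delta$ and compute a minimizer $u$ of \eqref{OCP} for $y_\circ=y(t_n)$.
\STATE Apply $u(\cdot-t_n)$ to the full system \eqref{Plant} on $[t_n,t_{n+1}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Stability always refers to the origin of $H$ and to all trajectories of Algorithm~\ref{Alg}, whichever minimizers are chosen. {\em Global asymptotic stability} means Lyapunov stability together with convergence of every trajectory to zero. {\em Global exponential stability} means that $\|y(t)\|\le Ce^{-\gamma t}\|y(0)\|$ for all trajectories, with fixed $C,\gamma>0$.

\subsection{The linearized closed loop}

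If the cubic term and the control bounds are deleted, \eqref{OCP} becomes a linear-quadratic problem. Its solution $(\hat z,\hat p,\hat u)$ is linear in $y_\circ$. The linearized closed loop is described by the compact operator
\[
My_\circ=e^{\delta A}y_\circ+\int_0^\delta e^{(\delta-t)A}\hat u(t)\dd t
\]
on $H$. We denote its spectral radius by $\spr M$.

\begin{lemma}
\label{Le:Lin}
The closed loop is locally exponentially stable if and only if $\spr M<1$. It is unstable if $\spr M>1$.
\end{lemma}

\begin{proof}
Comparison with $u=0$ shows that $z$ and $p$ are $O(\|y_\circ\|)$ for every minimizer. Since $\dim X<\infty$, the bounds are inactive for small $y_\circ$. Then \eqref{ROM} and \eqref{Adj} form a cubic perturbation of a uniquely solvable linear boundary value problem. By the implicit function theorem, $u$ is unique, depends smoothly on $y_\circ$ and equals $\hat u+O(\|y_\circ\|^3)$. By \eqref{Embed} and \eqref{Energy}, $\int_0^\delta\|y^3\|\dd t=O(\|y_\circ\|^3)$. Thus $y_\circ\mapsto y(\delta)$ is continuous near zero, and $y(\delta)=My_\circ+O(\|y_\circ\|^3)$.

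If $\spr M<1$, this map decreases an equivalent norm by a fixed factor near zero. Conversely, exponential stability passes to the powers of $M$ as $y_\circ\to0$. Finally, zero is an unstable fixed point of any continuous map $My_\circ+O(\|y_\circ\|^s)$ with $s>1$ and $\spr M>1$; see \cite[Theorem~5.1.5]{Hen81}.
\end{proof}

\subsection{Relaxed dynamic programming for the reduced model}

In this subsection we assume $K>a$. Define $B$ by
\begin{equation}
\label{Ric}
B'=1+2aB-\max_{0\le k\le K}\big(2kB-\lambda k^2\big),\qquad B(0)=0.
\end{equation}
The right-hand side is locally Lipschitz in $B$, positive at zero and negative for large $B$. Hence $B$ increases to a finite limit $B_\infty$. Let
\[
\Psi(\tau)=\tau\exp\int_0^\tau\Big(\frac1{B(s)}-\frac1s\Big)\dd s,\quad\text{so that}\quad\Psi'=\frac\Psi B,\quad\Psi'(0)=1.
\]
From \eqref{Ric} we obtain
\begin{equation}
\label{LogPsi}
(\log\Psi')'=\max_{0\le k\le K}\big(2k-\lambda k^2/B\big)-2a.
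\end{equation}
This function is nondecreasing, so $\Psi'$ is convex. For $N\ge2$ we set
\[
\alpha^N=1-\frac{\Psi(\delta)}{\Psi(T)-\Psi(\delta)}\cdot\frac{\Psi(T-\delta)}{\Psi(T)-\Psi(T-\delta)}.
\]
Then $\alpha^N\to1$ as $N\to\infty$, because $\Psi(T)\ge e^{\delta/B_\infty}\Psi(T-\delta)$. Moreover,
\begin{equation}
\label{AlphaPos}
\alpha^N>0\quad\Longleftrightarrow\quad\Psi(T)>\Psi(T-\delta)+\Psi(\delta).
\end{equation}
For a given growth bound $B$, the formula for $\alpha^N$ goes back to \cite{RA12}; see also \cite{WRGA14}. We include the short argument.

\begin{proposition}
\label{Pro:DPP}
Let $K>a$. Then $v_\tau(\zeta)\le\frac12B(\tau)\|\zeta\|^2$ for all $\zeta\in X$ and $\tau>0$. Every optimal pair of \eqref{OCP} satisfies $\|z(T)\|^2\le\|z(0)\|^2/\Psi'(T)$ and, if $N\ge2$,
\begin{equation}
\label{RDP}
v_T(z(\delta))\le v_T(z(0))-\alpha^N\int_0^\delta\ell(z,u)\dd t.
\end{equation}
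\end{proposition}

\begin{proof}
Use the feedback $u=\sat(-kz)$ with $k=\min\{B(\tau-t)/\lambda,K\}$. By \eqref{Energy} and Lemma~\ref{Le:Sat} we have $\frac12\ddt\|z\|^2\le(a-k)\|z\|^2$. With \eqref{Ric} this gives
\[
\frac12\ddt\big(B(\tau-t)\|z\|^2\big)\le-\frac12(1+\lambda k^2)\|z\|^2\le-\ell(z,u),
\]
which proves the first claim.

Now let $(z,u)$ be optimal. The function $f_1(t)=\int_t^T\ell=v_{T-t}(z(t))$ satisfies $f_1\le-B(T-t)f_1'$. Thus $f_1(t)/\Psi(T-t)$ is nonincreasing. Letting $t\to T$ gives $\frac12\|z(T)\|^2\le f_1(0)/\Psi(T)$, and the second claim follows. For $N\ge2$ the choice $t=\delta$ gives
\[
f_1(\delta)\le\frac{\Psi(T-\delta)}{\Psi(T)-\Psi(T-\delta)}\int_0^\delta\ell\dd t.
\]
On $[\delta,T]$ let $f_2(t)=v_T(z(\delta))-\int_\delta^t\ell$. Then $f_2(t)\le v_{T+\delta-t}(z(t))\le-B(T+\delta-t)f_2'(t)$, so that $f_2(T)/\Psi(\delta)\le f_2(\delta)/\Psi(T)$. Since $f_2(\delta)=f_2(T)+f_1(\delta)$, we get $f_2(T)\le f_1(\delta)\Psi(\delta)/(\Psi(T)-\Psi(\delta))$. Inserting both bounds into $v_T(z(\delta))=f_1(0)-\int_0^\delta\ell+f_2(T)$ proves \eqref{RDP}.
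\end{proof}

\section{The finite horizon problem and asymptotic stability}
\label{Section4}

\subsection{A-priori estimates for the open loop problem}

The first estimate compares the two models for initial values which need not be smooth or close to $X$. It is proved in \ref{AppA}.

\begin{lemma}
\label{Le:Err}
Let $\tau,R,c>0$. There is a constant $C$, independent of $X$, with the following property. If $\|y_\circ\|\le R$ and $\|u\|_{L^2(0,\tau;H)}\le c\|y_\circ\|$, then the solutions of \eqref{Plant} and \eqref{ROM} satisfy
\[
\|y-z\|_{L^2(0,\tau;H)}+\sup_{0<t\le\tau}\sqrt t\,\|y(t)-z(t)\|\le C\eta\,\|y_\circ\|.
\]
\end{lemma}

The second estimate shows that for short horizons the control resembles the feedback $\sat(-k(t)y(t))$. The gain, its maximum and its mean over $[0,\delta]$ are
\[
k(t)=\frac{T-t}\lambda,\qquad\bar k=\frac T\lambda,\qquad\kappa=\frac{(N-\frac12)\delta}\lambda.
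\]
Note that $\kappa\le\bar k\le2\kappa$. For $m\ge1$ we define
\begin{equation}
\label{Const}
\begin{gathered}
h=aT+\frac{e^{aT}T^2}{2\lambda},\qquad g=\frac{e^{aT}}{1-h},\qquad\sigma=\Big(\pi^2T^2+\frac T{2\theta}\Big)^{1/2},\\
L=\max_{1\le i\le m}|\rho-\theta\pi^2i^2|+m\pi+\rho\eta_m,\\
d_1(t)=2\eta_m+L(T+t)+(1+\eta_m)\frac{T^2}\lambda,\qquad d_3=\frac{10}3(1+\eta_m)\sigma.
\end{gathered}
\end{equation}
The proof is given in \ref{AppB}.

\begin{lemma}
\label{Le:Short}
Let $h<1$ and $r=\|y_\circ\|$. Let $(z,p,u)$ solve \eqref{ROM} and \eqref{Adj}, and let $y$ solve \eqref{Plant} with the same control. Then the following holds for $t\in[0,T]$.
\begin{enumerate}
\item[\rm a)] $\|y(t)\|\le gr$, $\|z(t)\|\le gr$ and $\|u(t)\|\le\|p(t)\|/\lambda\le gk(t)r$.
\item[\rm b)] $\big\|\Pi_m\big(p(t)/\lambda-k(t)y(t)\big)\big\|\le k(t)\big(d_1(t)gr+d_3\rho g^3r^3\big)$.
\item[\rm c)] Suppose also that $g\le2$, $\eta^2\le T\le\min\{1,c\lambda\}$ and $\|y_\circ\|_V\le c$. There are $C,r_*>0$, depending only on $c,\theta,\rho,\bar u$, such that $\|p(t)\|_V\le C\lambda\|y_\circ\|_V$, and
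\[
\|u(t)-\hat u(t)\|\le C\sqrt T\,r^3\quad\text{if }\|y_\circ\|_V\le r_*.
\]
\end{enumerate}
Parts {\rm a)} and {\rm b)} remain true, with $d_3=0$, if all cubic terms and the control bounds are deleted.
\end{lemma}

\subsection{Long horizons and arbitrary control weights}

The next theorem is the direct counterpart of the main result of \cite{AV15}. It concerns the full closed loop, and a single condition on $X$ serves all initial states. The truncation which makes it uniform in $N$ follows \cite[Proposition~3]{MWPNG26}. As in \cite{AR26}, we add a multiple of $\|y\|^2$ to the value function.

\begin{theorem}
\label{Th:Long}
Let $K>a$ and $\lambda,\delta,\varepsilon,R>0$. There is an $\bar\eta>0$ such that the following holds whenever $\eta\le\bar\eta$. For every $N\ge2$ with $\alpha^N\ge\varepsilon$ the closed loop is globally exponentially stable, and its control $u_{cl}$ satisfies
\[
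(\alpha^N-\varepsilon)\,J(u_{cl};y_\circ)\le v(y_\circ)+\varepsilon\|y_\circ\|^2\quad\text{for }\|y_\circ\|\le R.
\]
Global exponential stability also holds for $N=1$ if $\Psi'(\delta)>1$.
\end{theorem}

\begin{proof}
All constants in this proof are independent of $X$ and $N$. In Steps 1 and 2 we consider one step of the algorithm and put $r=\|y_\circ\|$.

{\em Step 1: large states.} Proposition~\ref{Pro:DPP} gives $\lambda\|u\|_{L^2(0,T;H)}^2\le B_\infty r^2$. Hence $\|y\|,\|z\|\le C_0r$ on $[0,\delta]$, with $C_0\ge1$. An uncontrolled solution $w$ of either model satisfies $\ddt\|w\|\le a\|w\|-\rho\|w\|^3$, and therefore
\begin{equation}
\label{Univ}
\|w(t)\|^2\le\frac a\rho+\frac1{2\rho t}.
\end{equation}
Let $r\ge1$. Using the zero control up to time $\min\{T,1/r\}$ and Proposition~\ref{Pro:DPP} afterwards, we find $v_T(P_Hy_\circ)\le Cr$. Thus $\|u\|_{L^2(0,T;H)}\le C\sqrt r$, and \eqref{Diff} and \eqref{Univ} give $\|y(\delta)\|\le C\sqrt r$. Consequently there is an $R_1$ with $\|y(\delta)\|\le r/2$ for $r\ge R_1$. We enlarge $R$ so that $R\ge C_0R_1$. Then the ball of radius $R$ is invariant at the sampling times, and outside this ball the norm is at least halved in each step. It remains to treat $r\le R$.

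For $N=1$, Proposition~\ref{Pro:DPP} and Lemma~\ref{Le:Err} give $\|y(\delta)\|\le(\Psi'(\delta)^{-1/2}+C\eta)r$. This proves the last assertion.

{\em Step 2: comparison of costs.} Fix $\tau\ge1$. Let $\tilde u$ be admissible and let $w$ be a trajectory with $J_w=\int_0^T\ell(w,\tilde u)\dd t\le Cr^2$. Let $\tilde z$ be a reduced trajectory with the control $\tilde u$. Suppose that $\tilde z-w$ is bounded by $C_\tau\eta r$ in $L^2(0,\min\{T,2\tau\};H)$ and pointwise on $[\tau,2\tau]\cap[0,T]$. Then
\begin{equation}
\label{Trunc}
v_T(\tilde z(0))\le J_w+(C/\tau+C_\tau\eta)\,r^2.
\end{equation}
This is clear if $T\le2\tau$. Otherwise choose $t\in[\tau,2\tau]$ with $\|w(t)\|^2\le2J_w/\tau$, use $\tilde u$ up to time $t$, and bound the remaining cost by $\frac12B_\infty\|\tilde z(t)\|^2$.

We apply \eqref{Trunc} twice. First, let $w$ be an optimal reduced trajectory starting at $z(\delta)$, and let $\tilde z(0)=P_Hy(\delta)$. The hypothesis follows from Lemma~\ref{Le:Err} and \eqref{Diff}. Second, let $w$ solve \eqref{Plant} with infinite horizon cost at most $v(y_\circ)+r^2/\tau$, and let $\tilde z(0)=P_Hy_\circ$. Here $v(y_\circ)\le Cr^2$, as the feedback $\sat(-k_0y)$ with $a<k_0<K$ shows, and Lemma~\ref{Le:Err} applies again.

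Given $\nu>0$, we first choose $\tau$ large and then $\bar\eta$ small. Together with \eqref{RDP} and Lemma~\ref{Le:Err} we obtain
\begin{align}
\label{RDP2}
v_T(P_Hy(\delta))&\le v_T(P_Hy_\circ)-\alpha^N\int_0^\delta\ell(y,u)\dd t+\nu r^2,\\
\label{ValComp}
v_T(P_Hy_\circ)&\le v(y_\circ)+\nu r^2.
\end{align}

{\em Step 3: a Lyapunov function.} Along the closed loop let $r_n=\|y(t_n)\|$ and $\ell_n=\int_{t_n}^{t_{n+1}}\ell(y,u_{cl})\dd t$. For $t\in[t_n,t_{n+1}]$ we have $r_{n+1}\le e^{a\delta}(\|y(t)\|+\int_{t_n}^{t_{n+1}}\|u_{cl}\|)$. Averaging over $t$ gives $r_{n+1}^2\le C_1\ell_n$. Take $\nu=\varepsilon/\max\{3,2C_1\}$ and $W_n=v_T(P_Hy(t_n))+2\nu r_n^2$. By \eqref{RDP2},
\[
W_{n+1}\le W_n-(\alpha^N-\varepsilon)\ell_n-\nu r_n^2,\qquad2\nu r_n^2\le W_n\le(B_\infty/2+2\nu)r_n^2.
\]
This implies exponential decay. Summation over $n$ and \eqref{ValComp} give the cost bound.
\end{proof}

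\subsection{An explicit criterion for short horizons}

The following criterion depends on $X$ only through $\eta_m$. It does not require $\eta$ to be small.

\begin{theorem}
\label{Th:Short}
Let $m\ge1$. With the constants \eqref{Const} put
\[
\Gamma=\theta\pi^2(m^2+2m),\qquad q=1-2g\kappa\delta,\qquad\beta=q^3-g^3\kappa d_3.
\]
Suppose that $h<1$, $\bar k<\Gamma$, $\beta>0$ and
\[
\gamma:=\kappa-a-\frac{g\kappa\,d_1(\delta/2)}q-\frac{g^2\bar k\kappa}{4q^2(\Gamma-\bar k)}-\frac{mg^4\bar k^2\kappa^2}{32q\beta\rho\bar u^2}>0.
\]
Then every closed loop trajectory satisfies $\|y(t_{n+1})\|\le e^{-\gamma\delta}\|y(t_n)\|$, and the closed loop is globally exponentially stable. This remains true if Algorithm~{\rm\ref{Alg}} uses arbitrary solutions of \eqref{ROM} and \eqref{Adj} in place of minimizers.
\end{theorem}

\begin{proof}
Note that $\beta>0$ implies $q>0$. Suppose that $\|y(\delta)\|>e^{-\gamma\delta}r$ with $r=\|y_\circ\|$. Then $r>0$ by Lemma~\ref{Le:Short}~a). The same lemma, \eqref{Energy} and $\gamma\le\kappa-a$ give
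\[
\|y(t)\|\ge(1-\gamma\delta)r-(a+\kappa)g\delta r\ge qr\quad\text{on }[0,\delta].
\]
Let $s=\|y-\Pi_my\|/\|y\|$. Then $b(y)\ge\Gamma s^2\|y\|^2$ and
\[
\langle u,y\rangle\le s\|u\|\|y\|-k(1-s^2)\|y\|^2+\|\Pi_m(u+ky)\|\,\|y\|.
\]
Pointwise we have $|u+p/\lambda|\le\max\{|p|/\lambda-\bar u,0\}\le(p/\lambda)^2/(4\bar u)$. Since $\|\Pi_mf\|\le\sqrt{2m}\,\|f\|_{L^1}$, it follows that
\[
\|\Pi_m(u+p/\lambda)\|\le\frac{\sqrt{2m}\,g^2\bar kk\,r^2}{4\bar u}.
\]
We insert these bounds and Lemma~\ref{Le:Short}~b) into \eqref{Energy}:
\begin{align*}
\ddt\log\|y\|&\le a-k-(\Gamma-\bar k)s^2+\frac{gk}q\,s-\rho q^2r^2\\
&\quad+\frac kq\Big(gd_1(t)+d_3\rho g^3r^2+\frac{\sqrt{2m}\,g^2\bar k}{4\bar u}\,r\Big).
\end{align*}
The two terms containing $s$ sum to at most $g^2\bar kk/(4q^2(\Gamma-\bar k))$. Since $k$ decreases and $d_1$ is affine and increasing, the mean of $kd_1$ over $[0,\delta]$ is at most $\kappa d_1(\delta/2)$. Therefore
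\begin{align*}
\frac1\delta\log\frac{\|y(\delta)\|}r&\le a-\kappa+\frac{g\kappa\,d_1(\delta/2)}q+\frac{g^2\bar k\kappa}{4q^2(\Gamma-\bar k)}\\
&\quad+\frac1q\Big(\frac{\sqrt{2m}\,g^2\bar k\kappa}{4\bar u}\,r-\beta\rho r^2\Big).
\end{align*}
The maximum of the right-hand side over $r\ge0$ equals $-\gamma$, which is a contradiction. Between the sampling times we use Lemma~\ref{Le:Short}~a).
\end{proof}

\subsection{The minimal stabilizing horizon}

We can now prove the main result. Its assumption on $K$ always holds if there are no control constraints.

\begin{theorem}
\label{Th:Main}
Let $K>\max\{a,2a_1\}$ and $\varepsilon>0$. There is a $\bar\lambda>0$ with the following property. For all $\lambda\in(0,\bar\lambda]$ and $\Delta t>0$ there is an $\bar\eta>0$ such that, for every POD space with $\eta\le\bar\eta$ and every $N\ge1$:
\begin{enumerate}
\item[\rm1)] The closed loop is globally exponentially stable if $\spr M<1$. It is globally asymptotically stable, but not exponentially stable, if $\spr M=1$. It is unstable if $\spr M>1$.
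\item[\rm2)] We have $\spr M<1$ if $(N-\frac12)\Delta t\ge\lambda(a_1+\varepsilon)$, and $\spr M>1$ if $(N-\frac12)\Delta t\le\lambda(a_1-\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Step 1: long horizons.} Fix $k_0\in(a,K)$ and put $c_1=2k_0^2/(k_0-a)$. From $B'\ge1-B^2/\lambda$ we get $B(\tau)\ge\sqrt\lambda\tanh(\tau/\sqrt\lambda)$. For small $\lambda$ this gives $B(\tau)\ge c_1\lambda/2$ whenever $\tau\ge c_1\lambda$. By \eqref{LogPsi}, $(\log\Psi')'$ is at least $k_0-a$ for these $\tau$, and at least $-2a$ everywhere. Hence there is a $c>\max\{0,2a_1\}$, independent of $\lambda$, such that $\Psi'(\tau)>1$ for $\tau\ge c\lambda/2$.

Let $T\ge c\lambda$. If $N=1$, then $\Psi'(\delta)>1$. If $N\ge2$, then $\Psi'(T-\delta)>\Psi'(0)$, and convexity gives $\Psi'(T-\delta+t)>\Psi'(t)$ for $t\in[0,\delta]$. Integration and \eqref{AlphaPos} yield $\alpha^N>0$. Since $\alpha^N\to1$, these numbers have a positive lower bound for fixed $\lambda$ and $\delta$. Theorem~\ref{Th:Long} provides an $\bar\eta$ for which all these horizons are globally exponentially stabilizing. For them $\spr M<1$ by Lemma~\ref{Le:Lin}, and $\kappa\ge c/2>a_1$. Thus 1) and 2) hold for $T\ge c\lambda$.

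We decrease $\bar\eta$ so that $\bar\eta^2\le\delta$. It remains to prove 1) and 2), for all small $\lambda$, under the condition
\begin{equation}
\label{Range}
\eta^2\le T\le c\lambda.
\end{equation}
Suppose that one of them fails along a sequence $(\lambda_j,\delta_j,N_j,X_j)$ which satisfies \eqref{Range} and $\lambda_j\to0$. We pass to subsequences without relabelling and assume $\kappa_j\to\kappa_\infty$. Along this sequence $g\to1$, while $d_1(T)$ and $d_3$ tend to zero for every fixed $m$. We may assume $g\le2$ and $T\le1/2$.

{\em Step 2: the spectrum of $M_j$.} Write $D_j=(M_j-I)/\delta_j=A_j-\Lambda_j$, where
\[
A_j=\frac{e^{\delta_jA}-I}{\delta_j},\qquad\Lambda_jy_\circ=-\frac1{\delta_j}\int_0^{\delta_j}e^{(\delta_j-t)A}\hat u(t)\dd t.
\]
The linear version of Lemma~\ref{Le:Short}~a) gives $\limsup\|\Lambda_j\|\le\kappa_\infty$. For fixed $y_\circ$ the state of the linear full system tends to $y_\circ$, uniformly on $[0,\delta_j]$. Part b) therefore gives $\langle\Lambda_jy_\circ,\varphi_i\rangle\to\kappa_\infty\langle y_\circ,\varphi_i\rangle$ for every $i$. Weak convergence and the norm bound imply that $\Lambda_j\to\kappa_\infty I$ strongly.

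Fix a large real number $\xi$. The eigenfunction expansion of $A$ shows that $(\xi-A_j)^{-1}$ converges in norm to the compact operator $(\xi-A)^{-1}$. Hence $\Lambda_j(\xi-A_j)^{-1}\to\kappa_\infty(\xi-A)^{-1}$ in norm, and
\[
(\xi-D_j)^{-1}=(\xi-A_j)^{-1}\big(I+\Lambda_j(\xi-A_j)^{-1}\big)^{-1}\to(\xi-A+\kappa_\infty)^{-1}
\]
in norm. Under norm resolvent convergence, finite limits of spectral points belong to the limit spectrum, and an isolated simple eigenvalue persists with norm convergent spectral projections; see \cite[Section~IV.3]{Kat95}. The perturbed eigenvalue is real because $D_j$ is a real operator. Thus there are real $\mu_j$ and $\psi_j\in H$ with
\begin{equation}
\label{Eig}
M_j^*\psi_j=\mu_j\psi_j,\qquad\frac{\mu_j-1}{\delta_j}\to a_1-\kappa_\infty,\qquad\psi_j\to\omega e_1\text{ in }H.
\end{equation}
In particular, $\kappa_\infty<a_1$ implies $\spr M_j>1$ for large $j$.

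Suppose that $\spr M_j\ge1$ along a subsequence, and choose eigenvalues $\tilde\mu_j$ of $M_j$ with $|\tilde\mu_j|\ge1$. The operator $e^{\delta_jA}$ is self-adjoint for $\|\cdot\|_\omega$, so $\tilde\mu_j$ lies within $C\delta_j$ of the interval $[0,e^{\delta_ja_1}]$. Hence $(\tilde\mu_j-1)/\delta_j$ is bounded. Its accumulation points have nonnegative real part and lie in the spectrum of $A-\kappa_\infty$. This forces $\kappa_\infty\le a_1$. Therefore 2) cannot fail along the sequence, and 1) must fail. By Lemma~\ref{Le:Lin} we then have $\spr M_j\le1$. By \eqref{Eig} we may assume
\begin{equation}
\label{Mu}
0<\mu_j\le1,\qquad\kappa_\infty\ge a_1.
\end{equation}

{\em Step 3: rescaling.} On $[t_n,t_{n+1}]$ we have $\|y\|\le2r$ and $\ddt\|y\|\le Cr-\rho\|y\|^3$, where $r=\|y(t_n)\|$. Choose $R_0$, independent of $j$, such that this derivative is at most $-r$ whenever $r\ge R_0/2$ and $\|y\|\ge r/2$. Then $\|y(t_{n+1})\|\le(1-\delta_j)r$ for $r\ge R_0/2$. So the ball of radius $R_0$ is invariant at the sampling times, and outside it trajectories decay exponentially. Let $\mathcal T_j$ be the set of closed loop trajectories starting in this ball, and define
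\[
R_j=\limsup_{t\to\infty}\,\sup_{y\in\mathcal T_j}\|y(t)\|,\qquad S_j=\limsup_{n\to\infty}\,\sup_{y\in\mathcal T_j}|\langle y(t_n),\psi_j\rangle|.
\]
If $R_j=0$, the trajectories in $\mathcal T_j$ tend to zero uniformly. Since the norm at most doubles in one step, the closed loop is then globally asymptotically stable, and Lemma~\ref{Le:Lin} gives all of 1). Hence $0<R_j\le2R_0$, and we may assume $R_j\to R_\infty$.

Put $\epsilon_j=\delta_jR_j^3/j$. Choose $\tau_j^*$ such that all $y\in\mathcal T_j$ satisfy
\begin{equation}
\label{Late}
\|y(t)\|\le2R_j,\qquad|\langle y(t_n),\psi_j\rangle|\le S_j+\epsilon_j\qquad\text{for }t,t_n\ge\tau_j^*.
\end{equation}
For any choice of $y_j\in\mathcal T_j$ and $\tau_j\ge\tau_j^*+j$ let $w_j(t)=y_j(\tau_j+t)/R_j$. Let $u_j$, $p_j$ and $k_j$ be the controls, adjoint states and gains of the successive steps, concatenated and shifted in the same way. The function $k_j$ has period $\delta_j$ and mean $\kappa_j$. We have
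\begin{equation}
\label{Resc}
w_j'=Aw_j-\rho R_j^2w_j^3+u_j/R_j,
\end{equation}
with $\|w_j\|\le2$ and $\|u_j\|/R_j\le C$ for $t\ge1-j$. We test \eqref{Resc} with $w_j$ and with $-\partial_{xx}w_j$. In both cases the cubic term is dissipative. Hence, for every compact interval $I$ and large $j$, the $w_j$ are bounded in $L^\infty(I;V)\cap L^2(I;H^2(\Omega))$, and by \eqref{Resc} also in $H^1(I;H)$. A subsequence converges locally uniformly on $\mathbb R\times\overline\Omega$ to a function $w$ with $\|w(t)\|\le2$ for all $t\in\mathbb R$.

By Lemma~\ref{Le:Short}~c), the function $p_j/(\lambda_jR_j)-k_jw_j$ is bounded in $L^\infty(I;V)$. By part b), its projection under each $\Pi_m$ tends to zero. So it tends to zero in $L^\infty(I;H)$, and
\begin{equation}
\label{Feed}
u_j/R_j=\sat(-k_jR_jw_j)/R_j+o(1)\quad\text{in }L^\infty(I;H).
\end{equation}

{\em Step 4: the limits are multiples of $e_1$.} First choose $y_j$ and $\tau_j$ such that $\|w_j(0)\|\to1$. Pick $\vartheta\in(0,1)$ with $\vartheta^{1/3}K\ge2a_1$, and let $\tilde k_j=\min\{k_j,\vartheta^{1/3}K\}$. Since $0\le k_j\le2\kappa_j$, we have $\tilde k_j\ge k_j\min\{1,a_1/\kappa_j\}$. The mean of $\tilde k_j$ is therefore at least $\min\{\kappa_j,a_1\}$, which tends to $a_1$. As the periods tend to zero, a subsequence of the $\tilde k_j$ converges weakly-$*$ to a constant which is at least $a_1$.

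We test \eqref{Resc} with $\omega w_j$ and use $\langle Aw_j,\omega w_j\rangle\le a_1\|w_j\|_\omega^2$, \eqref{Feed} and Lemma~\ref{Le:Sat}. In the limit we obtain
\[
\frac12\|w(0)\|_\omega^2+(1-\vartheta)\rho R_\infty^2\int_t^0\!\!\int_\Omega\omega w^4\dd x\dd s\le\frac12\|w(t)\|_\omega^2\quad\text{for all }t<0.
\]
Thus $\|w(t)\|_\omega\ge\|w(0)\|_\omega>0$ for $t<0$, and the double integral diverges as $t\to-\infty$. Since $w$ is bounded, we conclude that $R_\infty=0$.

Consequently, for every choice of $y_j$ and $\tau_j$ the saturation in \eqref{Feed} is inactive for large $j$, and the limit solves $w'=(A-\kappa_\infty)w$. It is bounded on $\mathbb R$, and $a_i-\kappa_\infty<0$ for $i\ge2$ by \eqref{Mu}. Expanding in eigenfunctions we find $w\equiv s e_1$ with a constant $s$. For the choice made above we have $|s|=1$. Evaluating \eqref{Late} at a sampling time next to $\tau_j$ gives
\begin{equation}
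\label{Slow}
\liminf_{j\to\infty}S_j/R_j\ge\|e_1\|_\omega^2>0.
\end{equation}

{\em Step 5: the cubic term.} Now choose $y_j\in\mathcal T_j$ and sampling times $\tau_j\ge\tau_j^*+j$ with
\[
|\langle y_j(\tau_j+\delta_j),\psi_j\rangle|\ge S_j-\epsilon_j.
\]
By \eqref{Slow} the corresponding limit $se_1$ is nonzero. For large $j$ the last inner product has the sign of $s$. Since $\|y_j(\tau_j)\|_V\le CR_j\to0$, Lemma~\ref{Le:Short}~c) gives $\|u-\hat u\|=o(R_j^3)$ in the step starting at $\tau_j$. By variation of constants,
\[
y_j(\tau_j+\delta_j)=M_jy_j(\tau_j)-\delta_jR_j^3\big(\rho s^3e_1^3+o(1)\big)\quad\text{in }H.
\]
We take the inner product with $\sgn(s)\psi_j$ and use \eqref{Eig}, \eqref{Mu} and \eqref{Late}:
\[
S_j-\epsilon_j\le S_j+\epsilon_j-\delta_jR_j^3\Big(\rho|s|^3\int_\Omega\omega e_1^4\dd x+o(1)\Big).
\]
Division by $\delta_jR_j^3$ gives $\rho|s|^3\int_\Omega\omega e_1^4\dd x\le2/j+o(1)$. This contradicts $s\ne0$.
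\end{proof}

\begin{remark}
\begin{enumerate}
\item[1)] Under the assumptions of Theorem~\ref{Th:Main}, and if $a_1\ge0$, the smallest globally stabilizing horizon $N_*$ satisfies
\[
\frac12+\frac{\lambda(a_1-\varepsilon)}{\Delta t}<N_*\le\Big\lceil\frac12+\frac{\lambda(a_1+\varepsilon)}{\Delta t}\Big\rceil.
\]
\item[2)] The operator $M$ does not depend on the control bounds. By Lemma~\ref{Le:Lin}, each exponential stability result for $\bar u=\infty$ therefore gives local exponential stability for arbitrary bounds $u_a<0<u_b$.\hfill$\Diamond$
\end{enumerate}
\end{remark}

\section{Test examples}
\label{Section5}

We evaluate our explicit conditions for Runs~5.1 and~5.4 of \cite{AV15} (numbered as in the arXiv version), where $\lambda=\Delta t=0.01$. The other two runs have $u_b=0$ and are not covered. The numbers below are rounded bounds on the constants. No simulation is involved.

\begin{run}[Unconstrained case]
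Let $\theta=1$, $\rho=11$ and $\bar u=\infty$. In \cite{AV15} the horizon $N=10$ is obtained, provided that the relative POD error is at most $10^{-3}$.

Take $N=2$ and $m=1$, and let $X$ be any space with $\eta_1\le10^{-2}$. Then $\kappa=1.5$, $\bar k=2$, $\Gamma=3\pi^2$ and
\[
g\le1.07,\quad q\ge0.967,\quad d_1(\delta/2)\le0.17,\quad d_3\le0.4,\quad\beta\ge0.16.
\]
Theorem~\ref{Th:Short} gives global exponential stability with
\[
\gamma\ge1.5-1.131-0.283-0.034>0.05.
\]

For $N=1$ the closed loop is unstable for {\em every} $X$. Indeed, $\kappa=0.5$, $g\le1.029$ and $1.0088\le e^{a_1\delta}\le1.0089$. Lemma~\ref{Le:Short}~a) gives
\[
\|M-e^{\delta A}\|_\omega\le e^{1/2}e^{a_1\delta}g\kappa\delta<0.0086.
\]
The operator $e^{\delta A}$ is self-adjoint for this norm, and the rest of its spectrum lies in $[0,0.76]$. So the circle of radius $0.0086$ around $e^{a_1\delta}$ stays in the resolvent set along the segment from $e^{\delta A}$ to $M$. It therefore encloses an eigenvalue of $M$, and $\spr M>1$. Hence $N=2$ is the minimal stabilizing horizon.

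For $K=\infty$ we have $\chi\Psi(\tau)=e^{-a\tau}\sinh\chi\tau$ with $\chi=(a^2+1/\lambda)^{1/2}$. Here
\[
\chi\Psi(0.01)+\chi\Psi(0.04)<0.0997+0.3953<0.4958<\chi\Psi(0.05).
\]
The function $T\mapsto\Psi(T)-\Psi(T-\delta)-\Psi(\delta)$ is convex and vanishes at $T=\delta$. Hence $\alpha^N>0$ for all $N\ge5$, and Theorem~\ref{Th:Long} covers all these horizons if $\eta$ is small. We make no claim for $N=3,4$. In \cite{AV15} a fully discrete simulation with $N=3$, shown on $[0,0.5]$, is reported as not stabilizing. Our statements concern the time-continuous algorithm, and the certified rate is slow on that time scale.\hfill$\Diamond$
\end{run}

\begin{run}[Constrained case]
Let $\theta=1/2$, $\rho=5$ and $u_b=-u_a=1$. The horizon obtained in \cite{AV15} is $N=43$. Here $a_1<0$, so the uncontrolled equation is already stable, and the point is that the reduced controller preserves this property. Take $N=1$ and $m=1$, and assume only $\eta_1\le1/4$. Then $\kappa=0.5$, $\bar k=1$ and
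\[
g\le1.007,\quad q\ge0.989,\quad d_1(\delta/2)\le0.58,\quad d_3\le0.44,\quad\beta\ge0.74.
\]
Theorem~\ref{Th:Short} gives global exponential stability under the control constraints, with $\gamma\ge0.5-0.066-0.296-0.010-0.003>0.12$.\hfill$\Diamond$
\end{run}

\section{Conclusions}

For small control weights, wide enough control bounds and accurate POD spaces, the linearized closed loop decides global stability of the POD-NMPC scheme for every horizon. This determines the minimal stabilizing horizon in that regime. The threshold $\bar\lambda$ comes from a compactness argument and is not explicit, and for larger weights we have sufficient conditions only. Our proofs use one space dimension, a control acting on all of $\Omega$ and exact evaluation of the Galerkin model. Localized actuators, time discretization and interpolation of the nonlinearity are not treated.

\appendix

\section{Proof of Lemma~\ref{Le:Err}}
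\label{AppA}

We begin with a classical nonsmooth data estimate; compare \cite[Chapter~3]{Tho06}. Let $\mathcal L_X$ be the Galerkin restriction of $\mathcal L$. Put $G_X=\mathcal L_X^{-1}P_H=P_VG$, $E(t)=e^{-\theta t\mathcal L}$ and $E_X(t)=e^{-\theta t\mathcal L_X}P_H$. Then
\[
(\zeta+\mathcal L)^{-1}-(\zeta+\mathcal L_X)^{-1}P_H=(I+\zeta G)^{-1}(G-G_X)(I+\zeta G_X)^{-1}.
\]
Both $G$ and $G_X$ are self-adjoint and nonnegative on $H$. By \eqref{Eta}, the right-hand side has norm at most $2\eta^2$ on the rays $\arg\zeta=\pm3\pi/4$. The Dunford integral over these rays and the contractivity of both semigroups give
\[
\|E(t)-E_X(t)\|\le C\min\{1,\eta^2/t\}.
\]
This function is bounded by $C\eta t^{-1/2}$, and its $L^2(0,\infty)$-norm is at most $C\eta$. Moreover $\|E_X(t)\|_{H\to V}\le Ct^{-1/2}$, and by duality $\|E_X(t)\varphi_x\|\le Ct^{-1/2}\|\varphi\|$.

Let $r=\|y_\circ\|$ and $f(w)=-w_x+\rho w-\rho w^3+u$. By \eqref{Energy} and \eqref{Embed}, $\|f(y)\|_{L^2(0,\tau;H)}\le Cr$, and $n=1+\|y\|_\infty^2+\|z\|_\infty^2$ is bounded in $L^2(0,\tau)$. With $*$ denoting convolution in time,
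\[
y-z=(E-E_X)y_\circ+(E-E_X)*f(y)+E_X*\big(f(y)-f(z)\big).
\]
Hence $e=\|y-z\|$ satisfies
\[
e(t)\le Cr\min\{1,\eta^2/t\}+C\eta r+C\int_0^t\big((t-s)^{-1/2}+n(s)\big)e(s)\dd s.
\]
Take the $L^2(0,\tau)$-norm after multiplying by $\exp(-\varsigma t)$. By Young's convolution inequality the integral contributes at most $C\varsigma^{-1/2}$ times the weighted norm of $e$. For large $\varsigma$ it is absorbed, and $\|e\|_{L^2(0,\tau)}\le C\eta r$. In particular $\int_0^\tau ne\dd s\le C\eta r$, so that
\[
e(t)\le C\eta r\,t^{-1/2}+C\int_0^t(t-s)^{-1/2}e(s)\dd s.
\]
Inserting this inequality into itself gives $e(t)\le C\eta r\,t^{-1/2}+C\int_0^te\dd s\le C\eta r\,t^{-1/2}$.\hfill$\Box$

\section{Proof of Lemma~\ref{Le:Short}}
\label{AppB}

a) Let $Z=\max_{[0,T]}\|z\|$. From \eqref{Adj} we get $-\ddt\|p\|\le a\|p\|+\|z\|$. Hence $\|p(t)\|\le e^{aT}(T-t)Z$ and $\int_0^T\|u\|\dd t\le(h-aT)Z$. For $w\in\{y,z\}$ let $F_w(t)=(\|w(t)\|^2+2\int_0^tb(w)\dd s)^{1/2}$. By \eqref{Energy} we have $F_w'\le aF_w+\|u\|$, and so
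\[
(1-aT)\max F_w\le r+(h-aT)Z.
\]
Taking first $w=z$ and then $w=y$ gives $\max F_w\le r/(1-h)$. This proves a). It also gives $\int_0^T\|w\|_V^2\dd t\le\sigma^2g^2r^2/T$, and by \eqref{Embed}
\begin{equation}
\label{Linf}
\int_0^T\|w\|_\infty^4\dd t\le\frac{\sigma^2g^4r^4}T,\qquad\int_0^T\|w\|_\infty^2\dd t\le\sigma g^2r^2.
\end{equation}

b) Let $\varphi=\Pi_m\varphi$ with $\|\varphi\|=1$, and let $\phi=P_V\varphi$. Then $\|\phi-\varphi\|\le\eta_m$ and $\|\phi_x\|\le m\pi$. For $\zeta\in X$,
\[
\langle A_X\zeta,\phi\rangle=\big\langle\zeta,\theta\varphi_{xx}+\rho\varphi+\phi_x+\rho(\phi-\varphi)\big\rangle.
\]
The same identity holds for $A_X^*$ with $-\phi_x$ in place of $\phi_x$. Both expressions are bounded by $L\|\zeta\|$. Testing \eqref{ROM} and \eqref{Adj} with $\phi$ and using a) gives
\begin{align*}
|\langle z(s)-y_\circ,\phi\rangle|&\le gr\Big(Ls+(1+\eta_m)\Big(\frac{T^2}{2\lambda}+\rho\int_0^s\|z\|_\infty^2\Big)\Big),\\
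|\langle p'(s)+z(s),\phi\rangle|&\le gr(T-s)\big(L+3(1+\eta_m)\rho\|z(s)\|_\infty^2\big).
\end{align*}
We add these inequalities and integrate over $s\in[t,T]$. The function $\|z(s)\|_\infty^2$ then appears with the weight $T-t$ on $[0,t]$ and $4(T-s)$ on $[t,T]$. This weight has $L^2$-norm at most $4(T-t)\sqrt{T/3}$. Replacing $\phi$ by $\varphi$ adds at most $2\eta_mg(T-t)r$. With \eqref{Linf} we obtain
\[
\frac{|\langle p(t)-(T-t)y_\circ,\varphi\rangle|}{T-t}\le gr\Big(2\eta_m+LT+(1+\eta_m)\Big(\frac{T^2}{2\lambda}+\frac4{\sqrt3}\rho\sigma g^2r^2\Big)\Big).
\]
Testing \eqref{Plant} with $\varphi$ gives
\[
|\langle y(t)-y_\circ,\varphi\rangle|\le gr\Big(Lt+\frac{T^2}{2\lambda}+\rho\sigma g^2r^2\Big).
\]
Since $1+4/\sqrt3<10/3$, part b) follows. The proofs of a) and b) apply equally to the linear problem.

c) Now let $\phi=P_Vy_\circ$, so that $\|z(0)-\phi\|\le\eta\|y_\circ\|_V$. Testing \eqref{ROM} with $z-\phi$ and using the monotonicity of the cubic term gives
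\[
\frac12\ddt\|z-\phi\|^2+\theta\|z-\phi\|_V^2\le\rho\|z-\phi\|^2+C\|y_\circ\|_V\|z-\phi\|_V.
\]
Hence $\int_0^T\|z-\phi\|_V^2\dd t\le C(\eta^2+T)\|y_\circ\|_V^2$. As $\eta^2\le T$, we get $\int_0^T\|z\|_V\dd t\le CT\|y_\circ\|_V$. Testing \eqref{Adj} with $\mathcal L_Xp$ and using Young's inequality yields
\[
-\frac12\ddt\|p\|_V^2\le C\big(1+\|z\|_\infty^4\big)\|p\|_V^2+\|z\|_V\|p\|_V.
\]
By Gronwall's inequality and \eqref{Linf}, $\|p(t)\|_V\le CT\|y_\circ\|_V\le C\lambda\|y_\circ\|_V$.

In particular the control bounds are inactive if $\|y_\circ\|_V\le r_*$ and $r_*$ is small. Then $u-\hat u=-(p-\hat p)/\lambda$. Let $\hat Z=\max_{[0,T]}\|z-\hat z\|$. Subtracting the two optimality systems and using \eqref{Linf}, we find as in a)
\[
\|p(t)-\hat p(t)\|\le e^{aT}(T-t)\big(\hat Z+3\rho\sigma g^3r^3\big),\qquad\hat Z\le h\hat Z+4\rho\sigma g^3r^3.
\]
Since $1/(1-h)\le2$, $T\le c\lambda$ and $\sigma\le C\sqrt T$, the last claim follows.\hfill$\Box$

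\end{document}
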